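# Sample Principal Axes Are Minimax-Rate Optimal Metropolis-within-Gibbs Directions for Gaussian Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The directional Metropolis-within-Gibbs algorithm of Bai (2009) moves along the eigenvectors of an empirical covariance matrix. We ask whether better directions can be learned from the same data. The target is a $d$-dimensional Gaussian with arbitrary covariance. The sampler is tuned on $n+1>d$ independent draws and then frozen. Put $k=n-d+1$. With proposal variances equal to a fixed multiple of the sample eigenvalues, the relaxation time is at least of order $d(n/k)^2$, as it is for adaptive Metropolis. We keep the eigenvectors and change the step sizes and selection probabilities by explicit factors. The relaxation time becomes $O(d\log^2(en/k))$ in probability, uniformly over the covariance. This order is minimax among all reversible samplers that move along lines whose directions are chosen independently of the current state. At the first sample size for which the empirical covariance is invertible, the cost thus falls from $d^3$ to $d\log^2 d$.

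## 1 Introduction

Adaptive Markov chain Monte Carlo methods often learn the shape of the target through an empirical covariance matrix. The adaptive Metropolis (AM) algorithm of Haario et al. (2001) uses a multiple of this matrix as its proposal covariance. The adaptive directional Metropolis-within-Gibbs (ADMG) algorithm of Bai (2009) makes one-dimensional moves along its eigenvectors. Bai was motivated by a Gaussian example in which the eigenvalues were badly estimated while the eigenvectors were nearly correct.

In high dimension, with barely more observations than coordinates, the eigenvectors need not be close to the true ones. How good are they then as sampling directions, and could any other rule extract better directions from the same observations? We answer both questions up to constants, for Gaussian targets and a kernel tuned on an independent pilot sample.

For given directions, the convergence rate of the Gaussian Gibbs sampler is classical; see Amit (1996) and Roberts and Sahu (1997). Chimisov et al. (2018) adapt the selection probabilities of fixed coordinates, and Kook and Vempala (2026) bound the spectral gap along fixed axes of a convex body. For estimated directions, the best covariance-free bound we know of comes from the condition number of a Wishart matrix (Edelman, 1988; Chen and Dongarra, 2005). With $n$ degrees of freedom and $k=n-d+1$, it gives relaxation time $O(d(n/k)^2)$. Ledoit and Péché (2011) describe sample eigenvectors asymptotically when $n/d$ stays away from one and the limiting population spectrum is bounded away from zero and infinity. Their results concern averages and do not control the slowest mode of the sampler.

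Section 2 defines the samplers. Section 3 shows through an example that both the step sizes and the uniform scan of ADMG lose efficiency. Section 4 corrects both, proves the bound $O(d\log^2(en/k))$, and shows that no rule for choosing state-independent directions has a better worst case. The proofs are in Sections A and B.

## 2 Background

For a $\pi$-reversible kernel $P$, let
$$
\operatorname{gap}(P)=\inf_f\frac{\langle f,(I-P)f\rangle_\pi}{\operatorname{Var}_\pi f},\qquad t_{\rm rel}(P)=\frac1{\operatorname{gap}(P)} .
$$

A *line sampler* draws a direction $u$ from a law $\nu$ that does not depend on the current state. It then applies a $\pi$-reversible kernel $P_u$ that moves only parallel to $u$. Random-scan Gibbs, random-scan Metropolis-within-Gibbs and Hit-and-Run with any direction law are line samplers. So is every random-walk Metropolis algorithm with symmetric increments, as one sees by conditioning on the line spanned by the increment.

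We work under two conditions.

**A1:** The target $\pi$ is Gaussian on $\mathbb R^d$, $d\ge2$, with positive definite covariance $\Sigma$.

**A2:** The pilot sample consists of independent draws $X_0,\dots,X_n$ from $\pi$, with $n\ge d$. The kernel is chosen from the pilot sample and then held fixed.

A *rule* is a measurable, possibly randomized, choice of $\nu$ as a function of the pilot sample. All probabilities below refer to the pilot sample and this randomization.

The empirical covariance is
$$
S=\frac1n\sum_{j=0}^n(X_j-\bar X)(X_j-\bar X)^\top=\sum_{i=1}^d\lambda_iu_iu_i^\top,\qquad \lambda_1>\dots>\lambda_d>0,
$$
with $u_1,\dots,u_d$ orthonormal. Throughout,
$$
m_i=n-i+1,\qquad k=m_d=n-d+1,\qquad \Lambda=1+\log(n/k).
$$
The letters $c,C$ denote positive absolute constants, and $c_\eta,C_\eta$ depend only on $\eta$.

Fix $\theta>0$. *Frozen ADMG* chooses $i$ uniformly and makes a Metropolis move along $u_i$, with Gaussian proposal variance $\theta\lambda_i$. Bai adds $0.01$ to this variance. We omit that term, which becomes negligible when $\Sigma$ is multiplied by a large number. *Frozen AM* uses the proposal $N(x,\theta S/d)$.

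We may write
$$
nS=\Sigma^{1/2}W\Sigma^{1/2},\qquad W=GG^\top=LL^\top,
$$
where $G$ is a $d\times n$ standard Gaussian matrix and $L$ is lower triangular with positive diagonal. By Bartlett's decomposition, the entries of $L$ are independent, with $L_{ii}^2\sim\chi^2_{m_i}$ and $L_{ij}\sim N(0,1)$ for $i>j$ (Muirhead, 1982, Chapter 3). Put
$$
\ell_i=n\lambda_i,\qquad v_i=\sqrt{\ell_i}\,\Sigma^{-1/2}u_i .
$$
The vector $v_i$ points along the $i$th sample axis in coordinates where the target is standard. The conditional variance of the target along $u_i$ is $n\lambda_i/|v_i|^2$.

## 3 A Toy Example

Consider the needle $\Sigma=\operatorname{diag}(1,\delta,\dots,\delta^{d-1})$. As $\delta\to0$, the vector $v_i$ converges, up to sign, to the $i$th column of $L$. That column has mean squared length $m_i+d-i$, which lies between $m_i$ and $2m_i$. So the natural proposal variance along $u_i$ is about $n\lambda_i/m_i$. On the last axis, the eigenvalue is too small by a factor of order $n/k$.

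There is a second difficulty. The linear function with coefficient vector $L^{-\top}e_d$ is unchanged by moves along the first $d-1$ columns of $L$. A move along the last column refreshes only about a fraction $k/n$ of its variance. The last axes therefore need to be visited more often.

**Proposition 1.** *Assume A1–A2 and let $0<\eta<1$.*

*(a) For every $\Sigma$, with probability at least $1-\eta$, frozen ADMG and frozen AM both satisfy*
$$t_{\rm rel}\ge \eta\,\theta^{-1}d\,(n/k)^2.$$

*(b) For the needle with $\delta$ sufficiently small, with probability at least $1-\eta$, every line sampler that chooses uniformly among $u_1,\dots,u_d$ satisfies*
$$t_{\rm rel}\ge \eta\,dn/(6k).$$

The proof is in Section B.

## 4 The Algorithm and Its Optimality

### 4.1 Harmonic ADMG

**Step 1.** Compute the eigenvalues $\lambda_1>\dots>\lambda_d$ and eigenvectors $u_1,\dots,u_d$ of $S$.

**Step 2.** Set
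$$
s_i^2=\frac{n\lambda_i}{m_i},\qquad p_i=\frac1{Hm_i},\qquad H=\sum_{i=1}^d\frac1{m_i}.
$$

**Step 3.** At the current state $x$, choose $i$ with probability $p_i$ and propose $y=x+s_i\zeta u_i$, where $\zeta\sim N(0,1)$.

**Step 4.** Accept with probability $1\wedge\pi(y)/\pi(x)$ and return to Step 3.

**Remark 1.** Each $s_i^2$ is within a factor two of $n\lambda_i/(n+d+1-2i)$. These are the eigenvalues of a classical covariance estimator due to Stein and to Dey and Srinivasan (1985), which builds on the triangular estimator of James and Stein (1961). That theory concerns Stein's loss, a sum over all relative eigenvalues. A spectral gap requires control of the smallest one.

### 4.2 Relaxation time

**Theorem 1.** *Assume A1–A2. For every $\Sigma$ and every $t\ge1$, the following hold with probability at least $1-8t^{-k/5}$.*

*(a) Harmonic ADMG satisfies $t_{\rm rel}\le Ct\,d\Lambda^2$.*

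*(b) With the same step sizes but $p_i=1/d$, one has $t_{\rm rel}\le Ct\,dn/k$.*

*Both bounds also hold if the Metropolis moves are replaced by exact conditional draws.*

The proof is in Section A.

**Remark 2.** No bound on the condition number of $\Sigma$ and no separation of its eigenvalues is assumed. The sample axes may be unrelated to any chosen set of true axes.

### 4.3 Optimality

**Theorem 2.** *Let $0<\eta<1$, and consider centered Gaussian targets.*

*(a) Under A1–A2, for every rule there is a covariance $\Sigma$ such that, with probability at least $1-\eta$, every line sampler with the chosen direction law satisfies*
$$
t_{\rm rel}\ge c_\eta\,d\Lambda^2 .
$$

*(b) Suppose instead that $d\ge3$ and the pilot sample has at most $d-2$ independent draws. For every rule and every $K<\infty$ there is a $\Sigma$ such that, with probability at least $1-\eta$, every such sampler satisfies $t_{\rm rel}\ge K$.*

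The proof is in Section B. The rule may use any number of directions, orthogonal or not, and the moves along them may use full knowledge of the target.

The table collects the worst-case orders, at a fixed confidence level and fixed $\theta$.

| Sampler | Relaxation time | At $n=d$ |
|---|---|---|
| Frozen AM, frozen ADMG | $\Omega(d(n/k)^2)$ | $\Omega(d^3)$ |
| Sample axes, corrected steps, uniform scan | $\Theta(dn/k)$ | $\Theta(d^2)$ |
| Harmonic ADMG | $\Theta(d\Lambda^2)$ | $\Theta(d\log^2d)$ |
| Best rule for line samplers | $\Theta(d\Lambda^2)$ | $\Theta(d\log^2d)$ |

**Remark 3.** Even if $\Sigma$ is known, every line sampler has $t_{\rm rel}\ge d/2$, by Lemma 1 below. Thus $\Lambda^2$ is the order of the price of not knowing $\Sigma$.

**Remark 4.** For $n\ge2d$ all the rates in the table are of order $d$. They separate when $n-d$ is small compared with $d$. We make no claim about dependent pilot samples, continuing adaptation or non-Gaussian targets.

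## A Proof of Theorem 1

We write $\|\cdot\|$ for the operator norm and $[Z]_q=(\mathbb E|Z|^q)^{1/q}$. Let $W_r$ be the leading $r\times r$ block of $W$. We use three standard facts.

**(F1)** Each diagonal entry of $W_r^{-1}$ is distributed as $1/\chi^2_{m_r}$. Moreover, $[1/\chi^2_m]_q\le C/m$ for $0<q\le m/4$.

**(F2)** For $t\ge1$,
$$\mathbb P\big(\|W_r^{-1}\|>te^2n/m_r^2\big)\le t^{-m_r/2}.$$
Hence $[\,\|W_r^{-1}\|\,]_q\le Cn/m_r^2$ for $0<q\le m_r/4$.

**(F3)** If $G'$ is a standard Gaussian matrix with $b$ rows, $M$ is deterministic and $q\ge1$, then
$$[\,\|G'M\|\,]_q\le\|M\|_{\rm HS}+(\sqrt b+C\sqrt q)\|M\|.$$

For (F1) see Muirhead (1982, Chapter 3). Fact (F2) is due to Chen and Dongarra (2005); see also Halko et al. (2011, Proposition A.3). For $r=1$ it is a chi-square tail bound. Fact (F3) combines the Chevet–Gordon bound with Gaussian concentration (Halko et al., 2011, Propositions 10.1 and 10.3).

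The first lemma reduces the problem to matrices. Its Gibbs case is essentially due to Amit (1996).

**Lemma 1.** *Let $\Sigma=AA^\top$, and put $\hat u=A^{-1}u/|A^{-1}u|$.*

*(a) A line sampler with direction law $\nu$ has gap at most $2\lambda_{\min}\big(\int\hat u\hat u^\top d\nu\big)$.*

*(b) Consider Metropolis-within-Gibbs with unit directions $u_i$, probabilities $p_i$ and Gaussian proposal variances $s_i^2$. Suppose $\rho\ge1$ and $\rho_i:=s_i^2u_i^\top\Sigma^{-1}u_i\le\rho$ for all $i$. Then*
$$
\operatorname{gap}\ge c\rho^{-3/2}\lambda_{\min}\Big(\sum_ip_i\rho_i\hat u_i\hat u_i^\top\Big).
$$
*The same bound holds for exact conditional draws.*

*Proof.* Change coordinates so that the target is standard. Let $\Pi_u$ be the orthogonal projection in $L^2(\pi)$ onto the functions that are constant along $\hat u$.

The kernel $P_u$ is a self-adjoint contraction fixing the range of $\Pi_u$, so $I-P_u\preceq2(I-\Pi_u)$. For $f(x)=\phi\cdot x$ we have $\langle f,(I-\Pi_u)f\rangle=(\phi\cdot\hat u)^2$. This proves (a).

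Random-walk Metropolis for $N(0,1)$ with Gaussian proposal variance $a\le1$ has gap at least $ca$ (Andrieu et al., 2024, Theorem 1). For $a>1$, the proposal density is at least $a^{-1/2}$ times the one with variance one, so the gap is at least $ca^{-1/2}$. Applying this on each line gives
$$I-P_{u_i}\succeq c\rho^{-3/2}\rho_i(I-\Pi_{u_i}).$$
This also holds for $P_{u_i}=\Pi_{u_i}$.

Identify the Hermite polynomials of degree $j\ge1$ with symmetric $j$-tensors. On these, $\Pi_u$ acts as $(I-\hat u\hat u^\top)^{\otimes j}$. On the full tensor power,
$$
I-(I-\hat u\hat u^\top)^{\otimes j}\succeq\hat u\hat u^\top\otimes I^{\otimes(j-1)} .
$$
Summing with weights $p_i\rho_i$ proves (b). □

The next lemma shows that the enlarged steps are not too large, whatever $\Sigma$ is.

**Lemma 2.** *For every $\Sigma$, every $i$ and every $s\ge30$,*
$$
\mathbb P(|v_i|^2>sm_i)\le4e^{-sm_i/4}.
$$

*Proof.* Put $m=m_i$ and $p=d-i+1$, so that $m=k+p-1$. Relabel the eigenpairs of $nS$ uniformly at random and give the eigenvectors random signs. The resulting pairs $(\ell_j',u_j')$ have density proportional to
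$$
\prod_j(\ell_j')^{k/2-1}\prod_{j<l}|\ell_j'-\ell_l'|\;\exp\Big(-\frac12\sum_j\ell_j'\,u_j'^\top\Sigma^{-1}u_j'\Big)
$$
with respect to Lebesgue measure times Haar measure. This is the Wishart density in spectral coordinates.

Let $E$ be the event that $\ell_1'$ is among the $p$ smallest eigenvalues. Condition on all the eigenvectors and on $\ell_2',\dots,\ell_d'$. Multiply all eigenvalues by $u_1'^\top\Sigma^{-1}u_1'$. Call the first product $x$ and the others $a_1<\dots<a_{d-1}$, and set $a_d=\infty$. Then $E=\{x<a_p\}$. Given also $E$, the density of $x$ is
$$
f(x)=g(x)\,x^{k/2}|P(x)|e^{-x/2},\qquad P(x)=\prod_{j<p}(x-a_j),
$$
where
$$g(x)\propto x^{-1}\mathbf 1(x<a_p)\prod_{j=p}^{d-1}(a_j-x)$$
is nonnegative and nonincreasing.

We need an elementary restricted-range inequality, in the spirit of Mhaskar and Saff (1985). For real $a$, let $\gamma(a)$ be the geometric mean of $|y-a|$ over $y\in[m,2m]$. Then $\gamma(a)\ge m/(2e)$ and $\gamma(a)\ge\operatorname{dist}(a,[m,2m])$. For $x\ge2m$ it follows that
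$$
|x-a|\le x-m+\operatorname{dist}(a,[m,2m])\le(6x/m)\gamma(a).
$$
Multiplying over the roots of $P$ and using Jensen's inequality gives
$$
|P(x)|\le(6x/m)^{p-1}\,\frac1m\int_m^{2m}|P(y)|\,dy .
$$
Monotonicity of $g$ also gives, for $x\ge 2m$,
$$1\ge\int_m^{2m}f\ge g(x)\,m^{k/2}e^{-m}\int_m^{2m}|P|.$$
Combining the two, for $x\ge30m$,
$$
f(x)\le m^{-1}(6x/m)^me^{m-x/2}\le m^{-1}e^{-x/4}.
$$
Hence $\mathbb P(x>sm\mid E)\le4m^{-1}e^{-sm/4}$. Since the labels are uniform, the left side equals $p^{-1}\sum_{j\ge i}\mathbb P(|v_j|^2>sm)$. The lemma follows because $p\le m$. □

The basis dual to $v_1,\dots,v_d$ is $v_j^*=\ell_j^{-1/2}\Sigma^{1/2}u_j$. Define
$$
\beta_i=\Big\|\sum_{j\le i}v_j^*v_j^{*\top}\Big\| .
$$
The full sum is $W^{-1}$, so $\beta_i\le\|W^{-1}\|$, which is of order $n/k^2$. The following lemma shows that dropping the last sample axes improves this as much as dropping the same number of fixed coordinates would.

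**Lemma 3.** *For every $\Sigma$, if $m_i\ge32k$ then $[\beta_i]_k\le Cn/m_i^2$.*

*Proof.* By rotation we may assume $\Sigma^{-1}=\operatorname{diag}(\omega_1,\dots,\omega_d)$ with $\omega_1\le\dots\le\omega_d$. Put
$$m=m_i,\qquad b=\lfloor m/4\rfloor,\qquad r=i+b,\qquad \tau=\sum_{j\le r}\omega_j.$$
Then $m_r\ge3m/4$ and $d-r+1=m-b-k+1>b$. In particular $r\le d$.

For $j\le i$ we have $\ell_j^{-1}\le2(\ell_j+\ell_i)^{-1}$. Therefore
$$
\beta_i\le2\big\|\Sigma^{1/2}(nS+\ell_iI)^{-1}\Sigma^{1/2}\big\|=2\big\|(W+\ell_i\Sigma^{-1})^{-1}\big\|. \tag{A.1}
$$

*A lower bound for $\ell_i$.* By interlacing, the leading $r\times r$ block of $nS$ has at least $b+1$ eigenvalues not exceeding $\ell_i$. Taking the trace of its inverse gives
$$
\frac{b+1}{\ell_i}\le\sum_{j\le r}\omega_j(W_r^{-1})_{jj}.
$$
By (F1) and Minkowski's inequality, $Z=m^2/(\tau\ell_i)$ satisfies $[Z]_{2k}\le C$.

Let $D$ be the deterministic diagonal matrix with entries $\min(1,m\omega_j/\tau)$. Then $\ell_i\Sigma^{-1}\succeq Z^{-1}mD$, so (A.1) gives
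$$
\beta_i\le2\max(1,Z)\,\|(W+mD)^{-1}\|. \tag{A.2}
$$

*Removing the dependence on $\Sigma$.* We have $\operatorname{tr}D\ge b$. Indeed, if $m\omega_r\le\tau$, the first $r$ entries sum to $m$. Otherwise the last $d-r+1$ entries equal one.

The extreme points of $\{x\in[0,1]^d:\sum x_j=b\}$ are zero–one vectors. Hence $D$ dominates a convex combination of coordinate projections of rank $b$. The function $M\mapsto1/\lambda_{\min}(M)$ is convex and decreasing on positive definite matrices, and the law of $W$ is invariant under coordinate permutations. It follows that
$$
\big[\,\|(W+mD)^{-1}\|\,\big]_{2k}\le\big[\,\|(W+mD_0)^{-1}\|\,\big]_{2k}, \tag{A.3}
$$
where $D_0$ projects onto the last $b$ coordinates.

*The case of a projection.* We use a block estimate of the kind found in Halko et al. (2011). Split $G$ into its first $d-b$ rows $G_1$ and its last $b$ rows $G_2$, and put $M=G_1^\top W_{d-b}^{-1}$. For $y=(y_1,y_2)$ we have $y_1=M^\top G^\top y-(G_2M)^\top y_2$, so
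$$
|y|\le\|M\|\,|G^\top y|+(1+\|G_2M\|)\,|y_2| .
$$
Since $y^\top(W+mD_0)y=|G^\top y|^2+m|y_2|^2$, Cauchy–Schwarz gives
$$
\|(W+mD_0)^{-1}\|\le\|M\|^2+(1+\|G_2M\|)^2/m .
$$
Here $\|M\|^2=\|W_{d-b}^{-1}\|$ and $\|M\|_{\rm HS}^2=\operatorname{tr}W_{d-b}^{-1}$. Also $m_{d-b}=k+b\ge m/4\ge8k$. By (F2) and (F1),
$$[\,\|M\|^2]_{2k}\le Cn/m^2,\qquad [\,\|M\|_{\rm HS}^2]_{2k}\le Cn/m.$$
Applying (F3) conditionally on $G_1$, with $q=4k$, gives $[\,\|G_2M\|^2]_{2k}\le Cn/m$. So the right side of (A.3) is at most $Cn/m^2$. Hölder's inequality in (A.2) finishes the proof. □

**Proof of Theorem 1.** Apply Lemma 1(b) with $A=\Sigma^{1/2}$. Here $\rho_i=|v_i|^2/m_i$. By Lemma 2 we may take $\rho=30t$ outside an event of probability at most
$$\sum_{m\ge k}4e^{-7.5tm}\le5t^{-k/2}.$$
The inverse of $\sum_i(p_i/m_i)v_iv_i^\top$ is $\sum_i(m_i/p_i)v_i^*v_i^{*\top}$. Thus
$$
t_{\rm rel}\le Ct^{3/2}\,\Big\|\sum_i\frac{m_i}{p_i}v_i^*v_i^{*\top}\Big\| . \tag{A.4}
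$$

Group the indices into blocks $2^jk\le m_i<2^{j+1}k$, for $0\le j\le\log_2(n/k)$. There are at most $2\Lambda$ blocks. The largest index $i(j)$ in block $j$ has $m_{i(j)}=2^jk$. Put $B_j=4^jk^2\beta_{i(j)}/n$. By the triangle inequality, the norm in (A.4) is at most
$$
4nH\sum_jB_j\quad\text{in case (a)},\qquad\frac{2dn}k\sum_j2^{-j}B_j\quad\text{in case (b)}.
$$

For $j\ge5$, Lemma 3 gives $[B_j]_k\le C$. For $j\le4$ we have $B_j\le256k^2\|W^{-1}\|/n$, which (F2) controls. By Minkowski's and Markov's inequalities, outside an event of probability $3t^{-k/2}$,
$$
\sum_jB_j\le Ct\Lambda,\qquad\sum_j2^{-j}B_j\le Ct .
$$

Finally, $nH\le2d\Lambda$. For $n\le2d$ this follows from $H\le\Lambda$, and for $n>2d$ from $H\le d/k$. We have proved both bounds with $t^{5/2}$ in place of $t$, with probability at least $1-8t^{-k/2}$. Replace $t$ by $t^{2/5}$. □

## B Proofs of Proposition 1 and Theorem 2

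For $0\le i<r\le d$, put
$$y^{(r)}=L^{-\top}e_r,\qquad N_{i,r}=\sum_{j>i}\big(y^{(r)}_j\big)^2,$$
and let $m_0=n+1$.

**Lemma 4.** *We have $N_{i,r}^{-1}=L_{rr}^2B$, where $B$ is independent of $L_{rr}$ and*
$$B\sim\operatorname{Beta}\Big(\frac{m_r+1}2,\frac{r-i-1}2\Big),\qquad \mathbb EB=\frac{m_r+1}{m_i}.$$
*Here $B=1$ if $i=r-1$. If $m_r\ge16$, then*
$$
[N_{i,r}]_2\le Cm_i/m_r^2,\qquad[N_{i,r}^{-1}]_2\le Cm_r^2/m_i .
$$

*Proof.* Solve $L^\top y=e_r$ backwards. Then $y_j=0$ for $j>r$, $y_r=1/L_{rr}$, and
$$y_j=-L_{jj}^{-1}\sum_{l>j}L_{lj}y_l\qquad(j<r).$$
Given the columns of $L$ after the $j$th, the last sum is $N(0,N_{j,r})$. So $N_{j,r}/N_{j-1,r}$ is $\operatorname{Beta}(m_j/2,1/2)$, independently of those columns.

Multiply over $i<j<r$, using that the product of independent $\operatorname{Beta}(a,b)$ and $\operatorname{Beta}(a+b,b')$ variables is $\operatorname{Beta}(a,b+b')$. This gives the law of $B$. The moment bounds follow from the chi-square moments and from
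$$[B]_2\le\frac{a+1}{a+b},\qquad [B^{-1}]_2\le\frac{a+b}{a-2}$$
for $B\sim\operatorname{Beta}(a,b)$ with $a>2$. □

**Proof of Proposition 1.** (a) For both samplers the proposed increment has covariance $\theta S/d$. Testing with linear functions and bounding the acceptance probability by one gives
$$\operatorname{gap}\le\frac{\theta\,\lambda_{\min}(W)}{2dn}.$$
Since $\|W^{-1}\|\ge N_{0,d}$, Lemma 4 gives
$$\mathbb E\lambda_{\min}(W)\le \frac{k(k+1)}{n+1}\le\frac{2k^2}n.$$
Apply Markov's inequality.

(b) Write $G=LO$, where the rows $o_i$ of $O$ are the Gram–Schmidt vectors of the rows $g_i$ of $G$. We have $v_i=Gw_i$, where $w_i$ is the $i$th unit eigenvector of
$$G^\top\Sigma G=\sum_j\delta^{j-1}g_jg_j^\top.$$
The sum over $j\le i$ has rank $i$, with nonzero eigenvalues at least $\delta^{i-1}\lambda_{\min}(W)$. The remaining sum has norm at most $\delta^i\|W\|$. So, as $\delta\to0$, the span of $w_1,\dots,w_i$ converges to that of $g_1,\dots,g_i$, for every $i$. Up to sign, $w_i\to o_i$ and $v_i\to Le_i$.

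The matrix in Lemma 1(a) therefore converges to $d^{-1}\sum_iLe_i(Le_i)^\top/|Le_i|^2$. Its Rayleigh quotient at $y^{(d)}$ is $1/(dL_{dd}^2N_{0,d})$, whose mean is
$$\frac{k+1}{d(n+1)}\le\frac{2k}{dn}.$$
By bounded convergence, for small $\delta$ the expected smallest eigenvalue is at most $3k/(dn)$. Use Lemma 1(a) and Markov's inequality. □

A single linear function, constructed in the next proof, detects the loss at all scales $k\le m_i\le n$ at once.

**Lemma 5.** *Let $\nu$ be a deterministic probability measure on $\mathbb R^d\setminus\{0\}$. With probability at least $1-\eta$,*
$$
\lambda_{\min}\Big(\int\frac{La(La)^\top}{|La|^2}\,\nu(da)\Big)\le\frac{C_\eta}{d\Lambda^2}.
$$

*Proof.* The matrix has trace one, so its smallest eigenvalue is at most $1/d$. We may therefore assume $n/k\ge1000$. Let $\kappa=\max(k,16)$ and $r=n-\kappa+1\le d$, so that $m_r=\kappa$. Then
$$
H':=\sum_{i<r}\frac1{m_i}\ge\log\frac n{17k}\ge\frac\Lambda2 .
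$$
Put $y=y^{(r)}$ and $x=L^{-1}y$. For $i<r$ define
$$
Z_i=\kappa\,m_i^{3/2}x_i/n,\qquad z_i=\sqrt{m_i}\,Z_i,
$$
and set $z_i=0$ for $i\ge r$. Our test vector is $\phi=L^{-\top}z$.

*Moments of $Z_i$.* Fix $i<r$. Let $L_1$ be the leading $i\times i$ block of $L$, and let $\Gamma$ be the Gaussian block below it. The vector $y_{>i}$ depends only on the remaining columns. The first $i$ equations of $L^\top y=e_r$ read
$$
L_1^\top y_{\le i}=-\Gamma^\top y_{>i}=\sqrt{N_{i,r}}\,\xi ,
$$
where $\xi\sim N(0,I_i)$, and $\xi,N_{i,r},L_1$ are independent. Since $x_{\le i}=L_1^{-1}y_{\le i}$,
$$
x_i\overset{d}{=}\sqrt{N_{i,r}}\;R_i\,\zeta,\qquad R_i=|(L_1^\top L_1)^{-1}e_i|,\quad\zeta\sim N(0,1),
$$
with three independent factors. Moreover,
$$N_{0,i}=e_i^\top(L_1^\top L_1)^{-1}e_i\le R_i\le\|W_i^{-1}\|.$$
Lemma 4 and (F2) now give
$$
[Z_i]_4\le C,\qquad\mathbb E|Z_i|^{-1/2}\le C. \tag{B.1}
$$

*The length of $\phi$.* We have
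$$\phi\cdot y=z\cdot x=\frac n\kappa\sum_{i<r}\frac{Z_i^2}{m_i}.$$
By Jensen's inequality and (B.1),
$$
\mathbb E\Big(\frac1{H'}\sum_{i<r}\frac{Z_i^2}{m_i}\Big)^{-1/4}\le C .
$$
Also $\mathbb E|y|^2=\mathbb EN_{0,r}\le Cn/\kappa^2$. By Markov's inequality, with probability at least $1-\eta/2$,
$$
|\phi|^2\ge(\phi\cdot y)^2/|y|^2\ge c_\eta nH'^2 . \tag{B.2}
$$

*The contribution of one direction.* We claim that for every fixed $a\ne0$,
$$
\mathbb E\frac{(\phi\cdot La)^2}{|La|^2}=\mathbb E\frac{(z\cdot a)^2}{|La|^2}\le C. \tag{B.3}
$$
Put $w=\sum_{i<r}m_ia_i^2$. If $w=0$ the numerator vanishes, so assume $w>0$.

If $J$ is a diagonal sign matrix with $J_{rr}=1$, then $JLJ$ has the law of $L$, and this substitution changes $z$ to $Jz$. So the law of $z$ is invariant under sign changes. Khintchine's inequality and (B.1) give
$$
[z\cdot a]_4^2\le\sqrt3\,\Big[\sum_ia_i^2z_i^2\Big]_2\le Cw. \tag{B.4}
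$$

For the denominator, let $V=\sum_{i<r}(La)_i^2\le|La|^2$ and $\mu=\mathbb EV\ge w$. For $s\ge0$, write $\sigma_i^2=\sum_{j<i}a_j^2$ and $h_i=1+2s\sigma_i^2$. The coordinates $(La)_i$ are independent, and $(La)_i$ is the sum of $L_{ii}a_i$ and an independent $N(0,\sigma_i^2)$ variable. Integrating first over that variable and then over $L_{ii}$ gives
$$
\mathbb Ee^{-sV}=\prod_{i<r}h_i^{(m_i-1)/2}h_{i+1}^{-m_i/2}=h_r^{-(\kappa+1)/2}\prod_{i=2}^{r-1}h_i^{-1}.
$$
Thus $V$ is distributed as $\sum_jc_j\zeta_j^2$, with independent standard normal $\zeta_j$, where the largest coefficient $\sigma_r^2$ occurs at least $17$ times. In particular $c_j\le\mu/17$ and $\sum c_j=\mu$. Concavity of the logarithm gives
$$\mathbb Ee^{-sV}\le(1+2s\mu/17)^{-17/2}.$$
Therefore
$$
\mathbb EV^{-2}=\int_0^\infty s\,\mathbb Ee^{-sV}ds\le C/w^2 .
$$
Together with (B.4) and Cauchy–Schwarz, this proves (B.3).

Integrate (B.3) against $\nu$, apply Markov's inequality and divide by (B.2). With probability at least $1-\eta$, the Rayleigh quotient at $\phi$ is at most $C_\eta/(nH'^2)\le4C_\eta/(d\Lambda^2)$. □

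**Proof of Theorem 2.** (a) Replacing $n$ by $n+1$ changes $\Lambda$ by at most a factor two. So it suffices to treat a rule that observes $n\ge d$ independent draws from $N(0,\Sigma)$.

We use the Hunt–Stein device for the triangular group, as James and Stein (1961) did for covariance estimation. The group $\mathcal T$ of lower triangular matrices with positive diagonal is solvable, hence amenable. It therefore has Reiter's property (Greenleaf, 1969): there are probability measures $\Pi_N$ on $\mathcal T$ such that, for $A\sim\Pi_N$ and each fixed $B\in\mathcal T$, the total variation distance between the laws of $AB$ and $A$ tends to zero.

Draw $A\sim\Pi_N$ independently of $G$ and set $\Sigma=AA^\top$. The pilot matrix is
$$AG=TO,\qquad T=AL,$$
and $O$ is independent of $(A,L)$. By bounded convergence, the total variation distance between the law of $(T,L)$ and $\Pi_N\otimes\operatorname{law}(L)$ tends to zero. Choose $N$ so that it is at most $\eta/2$.

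For a direction $u$ put $a=T^{-1}u$, so that $A^{-1}u=La$. The law of $a$ selected by the rule is a function of $T$, $O$ and the auxiliary randomization. Under the product law these are independent of $L$. So Lemma 5 applies conditionally, with $\eta/2$ in place of $\eta$.

Returning to the true law and using Lemma 1(a), with probability at least $1-\eta$ every line sampler with the chosen directions has gap at most $C_\eta/(d\Lambda^2)$. This probability is an average over $A$, so it is at least $1-\eta$ for some fixed $A$.

(b) A rule may discard draws, so assume there are exactly $d-2$. Let $G$ now be $d\times(d-2)$, with square upper block $G_1$ and lower block $G_2$. Let $R$ be a uniform rotation of the plane, and let $B$ be a $2\times(d-2)$ matrix of independent $N(0,N^2)$ entries, with $G,R,B$ independent. Take
$$
A=\begin{pmatrix}I&0\\B&A_2\end{pmatrix},\qquad A_2^{-1}=\operatorname{diag}(1,t)R,\qquad\Sigma=AA^\top .
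$$
The pilot matrix $X=AG$ is a function of $G_1$ and $B+A_2G_2G_1^{-1}$. For fixed $t$, as $N\to\infty$, the shift of $B$ becomes negligible in total variation. Up to a vanishing error we may therefore treat $R$ as independent of $(X,G)$.

Write a direction uniquely as $u=X\alpha+(0,b)$, with $b\in\mathbb R^2$. Let $F$ be the invertible matrix $[G,e_{d-1},e_d]$ and put $\phi=F^{-\top}e_{d-1}$. Then $A^{-1}u=F(\alpha,A_2^{-1}b)$, so
$$
\phi\cdot A^{-1}u=(Rb)_1,\qquad|A^{-1}u|\ge \frac{t|(Rb)_2|}{\|F^{-1}\|},\qquad|\phi|\ge\frac1{\|F\|} .
$$
Hence $(\phi\cdot\hat u)^2/|\phi|^2$ vanishes if $b=0$. Otherwise it is at most
$$\min\big(1,\;t^{-2}\|F\|^2\|F^{-1}\|^2\cot^2\vartheta\big),$$
where $\vartheta$, the angle of $Rb$, is uniform and independent of $F$. The expectation of this bound does not depend on the rule, and it tends to zero as $t\to\infty$.

Choose $t$ large and then $N$ large. The expected smallest eigenvalue in Lemma 1(a) is then as small as we like. Markov's inequality and averaging over $A$ complete the proof. □

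## References

Y. Amit. Convergence properties of the Gibbs sampler for perturbations of Gaussians. *Ann. Statist.*, 24:122–140, 1996.

C. Andrieu, A. Lee, S. Power, and A.Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.*, 34:4022–4071, 2024.

Y. Bai. An adaptive directional Metropolis-within-Gibbs algorithm. *Preprint, University of Toronto*, 2009.

Z. Chen and J.J. Dongarra. Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.*, 27:603–620, 2005.

C. Chimisov, K. Łatuszyński, and G.O. Roberts. Adapting the Gibbs sampler. arXiv:1801.09299, 2018.

D.K. Dey and C. Srinivasan. Estimation of a covariance matrix under Stein's loss. *Ann. Statist.*, 13:1581–1591, 1985.

A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 9:543–560, 1988.

F.P. Greenleaf. *Invariant Means on Topological Groups and Their Applications*. Van Nostrand, 1969.

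H. Haario, E. Saksman, and J. Tamminen. An adaptive Metropolis algorithm. *Bernoulli*, 7:223–242, 2001.

N. Halko, P.G. Martinsson, and J.A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.*, 53:217–288, 2011.

W. James and C. Stein. Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, 1:361–379, 1961.

Y. Kook and S.S. Vempala. Spectral gaps of Hit-and-Run and Coordinate Hit-and-Run. arXiv:2608.16878, 2026.

O. Ledoit and S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields*, 151:233–264, 2011.

H.N. Mhaskar and E.B. Saff. Where does the sup norm of a weighted polynomial live? *Constr. Approx.*, 1:71–91, 1985.

R.J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

G.O. Roberts and S.K. Sahu. Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *J. Roy. Statist. Soc. Ser. B*, 59:291–317, 1997.
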